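# Sharp Bias–Variance Bounds for Kernel Quasi-Interpolation with Random and Deterministic Centers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study quasi-interpolants built from one kernel $\psi$, one scale $h$, and scalar weights that do not depend on the target function. For $N$ independent uniform centers and equal weights, the known bound for the mean squared error on an interior subdomain is $h^{2m}+1/(Nh^d)$, where $m$ is the smaller of the Sobolev smoothness and the order of the kernel. We construct signed weights for the same centers that multiply the variance term by the energy of $\hat\psi$ outside a ball of radius $chN^{1/d}$. This improves the error bound for every square integrable kernel.

If $\psi$ decays fast enough and $|\hat\psi|$ is comparable to a radially nonincreasing function, we prove a matching lower bound. It holds for all centers and all weights whose absolute sum is bounded in mean square. In this class the best mean squared error has order $N^{-2m/d}$ exactly when $\psi$ is band-limited, and order $N^{-2m/d}\ln^mN$ for kernels of Gaussian type. For these two families and $m>d/2$, requiring nonnegative weights on independent uniform centers costs a factor of exact order $(\ln N)^{2m/d}$. We also improve the known exponents for low-discrepancy centers for both families.

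**Key words.** quasi-interpolation, bias-variance decomposition, random centers, quadrature weights, lower bounds

**AMS subject classifications.** 41A25, 41A63, 65C05, 65D15, 65D32

## 1. Introduction.

Let $\Omega\subset\mathbb R^d$ be a bounded domain, and let $V$ be a nonempty open set with $\overline V\subset\Omega$. Suppose that $f\in W_2^l(\mathbb R^d)$ has been sampled at centers $t_1,\dots,t_N\in\overline\Omega$. We consider the quasi-interpolant

$$Q_hf(x):=\sum_{j=1}^N\omega_jf(t_j)\psi_h(x-t_j),\qquad \psi_h(x):=h^{-d}\psi(x/h).\tag{1.1}$$

Here the real weights $\omega_j$ do not depend on $f$ or $x$, and $\psi$ is a square integrable kernel satisfying the moment condition of order $k$ (see subsection 2.1). Put $m=\min\{k,l\}$.

Gao, Fasshauer, Sun, and Zhou [4] analyzed (1.1) through a bias-variance decomposition. For independent uniform centers and $\omega_j=|\Omega|/N$, their Theorem 3.4, which also appears in [6], gives

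$$\mathbb E\|Q_hf-f\|_{2,V}^2\le C\Big(h^{2m}+\frac1{Nh^d}\Big),\tag{1.2}$$

and hence the order $N^{-2m/(2m+d)}$. For low-discrepancy centers, their Theorem 3.9 gives at best the unsquared error $(\ln^dN/N)^{m/(m+d)}$. The variance term of (1.2) persists in later work on Monte Carlo quasi-interpolation. Sun, Lv, and Sun [20] obtained it on the sphere. Gao, Hu, Sun, and Zhou [5] obtained it for the rational form of (1.1), together with concentration inequalities.

Faster convergence is known in related settings. On grids, Maz'ya and Schmidt [13] expressed the discretization error through the values of $\hat\psi$ on the dual lattice. Lanzara, Maz'ya, and Schmidt [9] treated scattered centers by attaching polynomial factors to the kernel. Another approach combines a kernel with positive quadrature rules of the type constructed by Mhaskar, Narcowich, and Ward [14]; see Le Gia and Mhaskar [10] and Sun, Gao, and Sun [19]. On independent random nodes such rules come with logarithmic oversampling, as in the recent general theorem of Neumayer, Schäfer, and Ullrich [17]. Outside the class (1.1), Krieg, Novak, and Sonnleitner [7], following [8], attained the minimax order $N^{-m/d}$ from independent centers by moving least squares with a variable radius. To our knowledge, the best order of (1.1) itself for a prescribed kernel has not been determined, nor has it been decided whether (1.1) can attain the minimax order on independent centers.

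We address both questions. Theorem 3.4 below provides weights, independent of $f$, $\psi$, and $h$, for which independent uniform centers give

$$\mathbb E\|Q_hf-f\|_{2,V}^2\le C\|f\|_{W_2^m}^2\Big(h^{2m}+\frac1{Nh^d}\int_{|\xi|>chN^{1/d}}|\hat\psi(\xi)|^2d\xi\Big).\tag{1.3}$$

For every kernel, this yields $o(N^{-2m/(2m+d)})$. For regular kernels (Definition 2.2), Theorem 3.2 shows that no centers and no stable weights (see (3.1)) give a better order on the unit ball of $W_2^m$. The resulting exact orders of the mean squared error are as follows.

| Regular kernel | Best centers, or independent uniform centers | Independent uniform centers, $\omega_j\ge0$, $m>d/2$ |
|---|---|---|
| band-limited | $N^{-2m/d}$ | $(\ln N/N)^{2m/d}$ |
| Gaussian type | $N^{-2m/d}\ln^mN$ | $(\ln N/N)^{2m/d}\ln^mN$ |
| Fourier decay of order $\beta$ | $N^{-2m\beta/(d(m+\beta))}$ | not determined here |

Thus the logarithmic loss of the positive quadrature approach is unavoidable for the first two families, and signed weights remove it.

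Like Theorems 3.4 and 3.9 of [4], our results concern the unnormalized form (1.1) and an interior region. They are statements about orders of convergence: the weights require a global precomputation, and our constants grow rapidly with $d$.

Section 2 collects notation and quadrature rules. Section 3 contains the lower and upper bounds. Section 4 evaluates them for the three families above and for low-discrepancy centers.

## 2. Preliminaries.

### 2.1. Convolution and moment conditions.

After a translation and a dilation, which affect only constants, we assume that $\Omega\subset(0,1)^d$. We write $e_\xi(x)=e^{2\pi i\xi\cdot x}$ and $\hat g(\xi)=\int ge_{-\xi}$, and likewise for measures. The ball of radius $r$ about the origin is $B_r$. The norms of $L^p(\mathbb R^d)$ and $L^p(V)$ are $\|\cdot\|_p$ and $\|\cdot\|_{p,V}$, and $|g|_{l,p}=\sum_{|\alpha|=l}\|D^\alpha g\|_p$. Target functions may be complex valued.

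Positive constants $c,C$ may change from line to line. They never depend on $N$, $h$, $f$, or the particular centers and weights. The symbol $\asymp$ denotes two-sided bounds with such constants.

Throughout, $\psi\in C(\mathbb R^d)\cap L^1(\mathbb R^d)\cap L^2(\mathbb R^d)$ is real and satisfies the *moment condition of order $k$*:

$$\int|x|^k|\psi(x)|\,dx<\infty,\qquad\int\psi=1,\qquad\int x^\alpha\psi(x)\,dx=0\quad(0<|\alpha|<k).$$

The integer $m$ satisfies $1\le m\le k$. We use the following result from [11, Theorem 2.1]; see also [4, Lemma 2.2].

**Lemma 2.1** (bound of the bias). *For $1\le p\le\infty$, $g\in W_p^m(\mathbb R^d)$, and $h>0$, we have $\|\psi_h*g-g\|_p\le Ch^m|g|_{m,p}$.*

Fix $\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le1$ and $\chi=1$ on $V$. For a target function $f$, we always write $F=\chi f$. Then

$$\|\psi_h*F-f\|_{p,V}\le Ch^m\|f\|_{W_p^m}.\tag{2.1}$$

Also fix a real Schwartz function $\eta$ whose Fourier transform is radially nonincreasing, equals $1$ on $B_{1/4}$, and vanishes outside $B_{1/2}$. It satisfies the moment conditions of all orders.

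### 2.2. Fourier tails.

Define

$$\tau(R):=R^{-d}\int_{|\xi|>R}|\hat\psi(\xi)|^2d\xi,\qquad\varepsilon_\psi(N):=\inf_{R>0}\big\{R^{2m}N^{-2m/d}+\tau(R)\big\}.$$

The function $\tau$ is nonincreasing and tends to infinity as $R\to0$. For each fixed $c>0$, it follows that

$$\inf_{h>0}\big\{h^{2m}+\tau(chN^{1/d})\big\}\asymp\varepsilon_\psi(N),\tag{2.2}$$

$$\delta^{2m}\le C\big(h^{2m}+\tau(ch/\delta)\big),\qquad0<\delta\le1,\quad h>0.\tag{2.3}$$

For (2.3), choose $R_0$ with $\tau(R_0)\ge1$ and distinguish whether or not $ch/\delta\le R_0$.

**Definition 2.2** (regular kernel). *We call $\psi$ regular if $|\psi(x)|\le C(1+|x|)^{-d-k}$ and there is a nonincreasing function $\Phi:[0,\infty)\to[0,\infty)$ such that*

$$\Phi(|\xi|)\le|\hat\psi(\xi)|\le C\,\Phi(|\xi|),\qquad\xi\in\mathbb R^d.$$

### 2.3. Discretization of integrals.

Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ and $\mathcal T_n=\operatorname{span}\{e_z:z\in\mathbb Z^d,\ |z|_\infty\le n\}$. In this subsection, $\|\cdot\|$ is the norm of $L^2(\mathbb T^d)$.

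Our random quadrature rule is a weighted least squares fit followed by a Monte Carlo correction, as in Migliorati and Nobile [15]. Their theory uses logarithmic oversampling, whereas we need $n^d\asymp N$. At this density, holes obstruct the usual sampling inequalities (compare [2]), so we prove an auxiliary weighted inequality. Adapting to the local size of the holes is an idea of [7, 8]. The first lemma combines a Remez-type estimate with the counting argument of sample compression [3].

Put $J=[-1/2,1/2)^d$ and $b=3^{d+2}$.

**Lemma 2.3.** *Let $r\ge1$ be an integer. Let $U$ consist either of the real algebraic polynomials of degree at most $r$ in each variable or, for even $r$, of the real elements of $\mathcal T_{r/2}$. Let $Y_1,\dots,Y_L$ be independent and uniform on $J$, with $L\ge2(r+1)^d$, and put*

$$\Lambda=\sup\{|P(0)|:P\in U,\ \max_j|P(Y_j)|\le1\}.$$

*Then $\mathbb P\{\Lambda>(bt)^{2r}\}\le t^{-L/2}$ for all $t\ge1$.*

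*Proof.* Suppose first that $d=1$ and $P(0)\ne0$. Factoring $P$ writes $|P(0)/P(y)|$ as a product of at most $r$ factors of the form

$$\frac{|z|}{|z-y|}\qquad\text{or}\qquad\frac{|1-z|}{|e^{2\pi iy}-z|},\qquad z\in\mathbb C.$$

The square root of each factor has integral at most $3$ over $J$. Indeed, the first factor is at most $2$ if $|z|\ge1$, and at most $|y-\operatorname{Re}z|^{-1}$ otherwise. For the second, write $z=\rho e^{2\pi iy_0}$ and use $|e^{2\pi iy}-z|\ge(1+\rho)|\sin\pi(y-y_0)|$. Hölder's inequality gives $\int_J|P|^{-1/(2r)}\le3|P(0)|^{-1/(2r)}$, which is trivially true if $P(0)=0$. Applying this in each variable, we obtain for every $d$

$$|\{y\in J:|P(y)|\le1\}|\le\int_J|P|^{-1/(2r)}\le3^d|P(0)|^{-1/(2r)}.\tag{2.4}$$

Let $D=\dim U=(r+1)^d$. Almost surely every $D$ of the points are unisolvent for $U$, because the interpolation determinant is a nonzero analytic function. The supremum $\Lambda$ is then attained at a vertex of a compact polytope. Each vertex interpolates signs $\pm1$ at $D$ of the points, so there are at most $\binom LD2^D\le3^L$ candidates.

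Fix a candidate $P$ and condition on the $D$ points that determine it. If $|P(0)|>(bt)^{2r}$, then by (2.4) each remaining point satisfies $|P(Y_j)|\le1$ with probability at most $1/(9t)$. The probability in the lemma is therefore at most $3^L(9t)^{-(L-D)}\le t^{-L/2}$. ∎

**Lemma 2.4.** *There is an integer $K=K(d)$ with the following property. Let $n\ge1$ and $M=Kn^d$, and let $Y_1,\dots,Y_M$ be independent and uniform on $\mathbb T^d$. There are Borel functions $w_j\ge0$ of these points, invariant under their common translations, such that $\mathbb E\sum_jw_j\le C(d)$ and, almost surely,*

$$\|T\|^2\le\sum_{j=1}^Mw_j|T(Y_j)|^2\qquad\text{for all }T\in\mathcal T_n.\tag{2.5}$$

*Proof.* Put $a=b^4$ and $\theta=(3\pi eda)^{-1}$. Choose $K\ge\max\{64,2\cdot3^d\}$ so large that $\lambda:=K\theta^d/8$ satisfies $\lambda\ge2^d$ and $e^{\lambda/2}\ge2a^2$.

For $1\le r\le n$, let $J_r(x)=x+(\theta r/n)J$, which we identify with a cube in $\mathbb R^d$. Call $r$ *good at $x$* if

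$$|P(x)|\le a^r\max_{Y_j\in J_r(x)}|P(Y_j)|$$

for all real algebraic polynomials $P$ of degree at most $r$ in each variable. An empty maximum is zero.

The number $N_r(x)$ of points in $J_r(x)$ is binomial with mean $8\lambda r^d$. By Chernoff's inequality, $N_r(x)\ge4\lambda r^d\ge2(r+1)^d$ outside an event of probability at most $e^{-\lambda r^d}$. Condition on the indices of the points in the cube and apply Lemma 2.3 with $t=b$. This shows that $r$ fails to be good with probability at most $2e^{-\lambda r}$. Let $\kappa(x)$ be the least good $r$, with $\kappa(x)=\infty$ if there is none. Then

$$\mathbb P\{\kappa(x)=r\}\le2e^{-\lambda(r-1)},\qquad\mathbb P\{\kappa(x)=\infty\}\le2e^{-\lambda n}.\tag{2.6}$$

Let $\Lambda(x)$ be the supremum of $|T(x)|$ over real $T\in\mathcal T_n$ with $\max_j|T(Y_j)|\le1$. Lemma 2.3 with $r=2n$ gives

$$\mathbb P\{\Lambda(x)^4>a^{4n}u\}\le u^{-M/(32n)}\le u^{-2},\qquad u\ge1.$$

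Hence $\mathbb E\Lambda(x)^4\le2a^{4n}$. Define

$$\Gamma_j(x)=\begin{cases}a^{2r}\,\mathbb 1\{Y_j\in J_r(x)\}&\text{if }\kappa(x)=r\le n,\\ \Lambda(x)^2&\text{if }\kappa(x)=\infty,\end{cases}\qquad w_j=4\int_{\mathbb T^d}\Gamma_j(x)\,dx.$$

These functions are Borel, since countable dense sets of polynomials suffice in the definitions. The $w_j$ are translation invariant. By (2.6) and the Cauchy–Schwarz inequality,

$$\mathbb E\sum_j\Gamma_j(x)\le C\sum_{r=1}^nr^da^{2r}e^{-\lambda r/2}+Cn^da^{2n}e^{-\lambda n/2}\le C.$$

It suffices to prove (2.5) for real $T$. On $J_r(x)$, the function $T$ differs from its Taylor polynomial of total degree $r$ at $x$ by at most

$$\rho_r(x):=\sum_{|\alpha|>r}\frac{|D^\alpha T(x)|}{\alpha!}\Big(\frac{\theta r}{2n}\Big)^{|\alpha|}.$$

Since $\|D^\alpha T\|\le(2\pi n)^{|\alpha|}\|T\|$, we have

$$\|\rho_r\|\le\sum_{s>r}\frac{(\pi d\theta r)^s}{s!}\|T\|\le(\pi d\theta e)^r\|T\|=(3a)^{-r}\|T\|.$$

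The definitions of $\kappa$ and $\Gamma_j$ give, in all cases,

$$|T(x)|\le\Big(\sum_j\Gamma_j(x)T(Y_j)^2\Big)^{1/2}+\sum_{r=1}^na^r\rho_r(x).$$

Taking norms yields $\|T\|\le\frac12\big(\sum_jw_jT(Y_j)^2\big)^{1/2}+\frac12\|T\|$, which is (2.5). ∎

**Proposition 2.5** (quadrature on random centers). *Let $N\ge2K$ and $n=\lfloor(N/2K)^{1/d}\rfloor$, and let $X_1,\dots,X_N$ be independent and uniform on $\Omega$. There are real Borel functions $u_j$ of these points with $\mathbb E\sum_ju_j^2\le C/N$ such that every $g\in L^2(\Omega)$, extended by zero, satisfies*

$$\mathbb E\Big|\sum_{j=1}^Nu_jg(X_j)-\int g\Big|^2\le\frac CN\sum_{z\in\mathbb Z^d,\ |z|_\infty>n}|\hat g(z)|^2.\tag{2.7}$$

*The constant $C$ depends only on $d$.*

*Proof.* We first treat independent uniform points $Y_1,\dots,Y_N$ on $\mathbb T^d$ and $g\in L^2(\mathbb T^d)$. Apply Lemma 2.4 to the first $M=Kn^d\le N/2$ points. Let $\Pi g$ minimize $\sum_{j\le M}w_j|g(Y_j)-T(Y_j)|^2$ over $T\in\mathcal T_n$. By (2.5), $\Pi$ is almost surely well defined, is linear, and reproduces $\mathcal T_n$. Moreover,

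$$\|\Pi g\|^2\le\sum_jw_j|\Pi g(Y_j)|^2\le\sum_jw_j|g(Y_j)|^2.$$

By translation invariance, $w_j$ is a function of $(Y_i-Y_j)_{i\ne j}$, and is therefore independent of $Y_j$. Thus $\mathbb E\|\Pi g\|^2\le C\|g\|^2$. Replacing $g$ by $g-T$ gives

$$\mathbb E\|g-\Pi g\|^2\le C\inf_{T\in\mathcal T_n}\|g-T\|^2.$$

Define real weights $v_j$ by

$$\sum_{j=1}^Nv_jg(Y_j):=\int_{\mathbb T^d}\Pi g+\frac1{N-M}\sum_{j>M}(g-\Pi g)(Y_j).$$

Given the first $M$ points, this expression has mean $\int g$ and variance at most $2\|g-\Pi g\|^2/N$. This proves the analogue of (2.7) on the torus.

In particular, $\mathbb E|\sum_jv_je_z(Y_j)|^2\le C/N$ for $z\in\mathbb Z^d\setminus\{0\}$. The points are almost surely distinct, so the average of $|\sum_jv_je_z(Y_j)|^2$ over $z\in\{1,\dots,L\}^d$ tends to $\sum_jv_j^2$ as $L\to\infty$. Fatou's lemma gives $\mathbb E\sum_jv_j^2\le C/N$.

To pass to $\Omega$, take independent uniform points $Z_j$ on $\mathbb T^d$, independent of the $X_j$. Set $Y_j=X_j$ if $Z_j\in\Omega$, and $Y_j=Z_j$ otherwise. The $Y_j$ are independent and uniform on $\mathbb T^d$. Put

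$$u_j=\mathbb E\big[v_j\mathbb 1\{Z_j\in\Omega\}\mid X_1,\dots,X_N\big].$$

If $g$ vanishes outside $\Omega$, then $\sum_ju_jg(X_j)$ is the conditional expectation of $\sum_jv_jg(Y_j)$. Both assertions follow from Jensen's inequality. ∎

For deterministic centers we use the torus version of the construction in [14]. We include its short proof.

**Lemma 2.6.** *Let $0<\delta\le1/(30d)$ and $n=\lfloor1/(30d\delta)\rfloor$. Let $\{\Omega_j\}$ be a finite measurable partition of $[0,1)^d$, and let $y_j$ be points with $|x-y_j|_\infty\le\delta$ for $x\in\Omega_j$. There are weights $0\le v_j\le2|\Omega_j|$ such that $\sum_jv_jT(y_j)=\int_{\mathbb T^d}T$ for all $T\in\mathcal T_n$.*

*Proof.* For real $T\in\mathcal T_n$, Taylor's formula and Bernstein's inequality in $L^1$ give

$$\sum_j\int_{\Omega_j}|T(x)-T(y_j)|\,dx\le(e^{2\pi dn\delta}-1)\int|T|\le\frac14\int|T|.$$

Consequently $\int|T|\le\frac43\sum_j|\Omega_j||T(y_j)|$, and

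$$\Big|\int T-\sum_j|\Omega_j|T(y_j)\Big|\le\frac13\sum_j|\Omega_j||T(y_j)|.$$

By the Hahn–Banach theorem, the functional on the left equals $\sum_j\epsilon_j|\Omega_j|T(y_j)$ for some real $\epsilon_j$ with $|\epsilon_j|\le1/3$. Take $v_j=(1+\epsilon_j)|\Omega_j|$. ∎

## 3. The main results.

The scale $h$ is deterministic. The centers and weights may be deterministic or have any joint distribution that does not depend on $f$. We measure the error by

$$\mathcal E(Q_h):=\sup\big\{\mathbb E\|Q_hf-f\|_{2,V}^2:\ f\text{ continuous},\ \|f\|_{W_2^m(\mathbb R^d)}\le1\big\}.$$

Given a constant $A$, we call the weights *stable* if

$$\mathbb E\Big(\sum_{j=1}^N|\omega_j|\Big)^2\le A.\tag{3.1}$$

Constants in the lower bounds may depend on $A$.

### 3.1. Optimality.

We first determine what no stable scheme can improve upon. Fix $\phi\in C_c^\infty(V)$ with $\phi\ge0$ and $\int\phi=1$. In this subsection, put

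$$\nu:=\sum_j\omega_j\phi(t_j)\delta_{t_j},\qquad\sigma:=\nu-\phi\,dx,$$

where $\delta_t$ is the unit mass at $t$. Thus $\psi_h*\sigma=Q_h\phi-\psi_h*\phi$.

**Lemma 3.1.** *Suppose that $\psi$ is regular and the weights are stable. Then $\mathcal E(Q_h)\ge c\min\{1,h^{2m}\}$. If $h\le1$, then also*

$$\mathbb E\|\psi_h*\sigma\|_2^2\le C\,\mathcal E(Q_h).\tag{3.2}$$

*Proof.* Let $f=\phi e_\zeta$ with $|\zeta|=R/\min\{1,h\}$ and $R\ge1$. If $|\xi|\le R/2$, then $h|\zeta+\xi|\ge R/2$. By Plancherel's theorem, for every $t$,

$$\Big|\int\psi_h(x-t)\overline{f(x)}\,dx\Big|\le\int|\hat\psi(h(\zeta+\xi))||\hat\phi(\xi)|\,d\xi\le\|\hat\phi\|_1\sup_{|\xi|\ge R/2}|\hat\psi(\xi)|+\|\psi\|_1\int_{|\xi|>R/2}|\hat\phi|.$$

The last expression tends to zero as $R\to\infty$. By (3.1), we can fix $R$, independently of $h$ and $N$, so that $\mathbb E|\int Q_hf\,\bar f|\le\|\phi\|_2^2/2$. Testing $f-Q_hf$ against $f$ now gives $\mathbb E\|Q_hf-f\|_{2,V}\ge\|\phi\|_2/2$. Since $\|f\|_{W_2^m}\le C|\zeta|^m$, the first assertion follows.

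Now let $h\le1$. The support of $\phi$ has positive distance from $\mathbb R^d\setminus V$. The decay of $\psi$ therefore gives

$$\|Q_h\phi\|_{L^2(\mathbb R^d\setminus V)}\le C\Big(h^{-d}\int_{|x|\ge c/h}\psi^2\Big)^{1/2}\sum_j|\omega_j|\le Ch^k\sum_j|\omega_j|.$$

Together with (3.1) and Lemma 2.1, this shows that $\mathbb E\|\psi_h*\sigma\|_2^2\le C(\mathcal E(Q_h)+h^{2m})$. The first assertion absorbs $h^{2m}$. ∎

The next proof uses an inequality of Cassels–Montgomery type [16], valid for signed weights. The rank argument behind it is related to Vybíral's variant of the Schur product theorem [21]. Low rank of trigonometric moment matrices also underlies the lower bounds for Gaussian mixtures in [12].

**Theorem 3.2** (lower bound for arbitrary centers). *Suppose that $\psi$ is regular. For all $N\ge1$, all $h>0$, all centers, and all stable weights,*

$$\mathcal E(Q_h)\ge c\min\big\{1,\ h^{2m}+\tau(ChN^{1/d})\big\}.$$

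*Proof.* By Lemma 3.1, we may assume that $h\le1$, and it suffices to prove for every realization that

$$\|\psi_h*\sigma\|_2^2\ge c\min\{1,\tau(ChN^{1/d})\}.\tag{3.3}$$

Choose $r_0\in(0,1]$ such that $|\hat\phi|\ge1/2$ and $|\hat\psi|\ge1/2$ on $B_{r_0}$. If $|\hat\nu|\le1/4$ throughout $B_{r_0}$, then the left side of (3.3) is at least $|B_{r_0}|/64$.

Otherwise, choose $\xi_0\in B_{r_0}$ with $|\hat\nu(\xi_0)|>1/4$. For $t\ge2$, let $S$ be the integral operator on $L^2(B_{t/4})$ with kernel $\hat\nu(\xi_0+\xi-\xi')$. Since $\nu$ has at most $N$ atoms, $S$ has rank at most $N$. Its trace and Hilbert–Schmidt norm satisfy

$$\operatorname{tr}S=|B_{t/4}|\,\hat\nu(\xi_0),\qquad\|S\|_{\rm HS}^2\le|B_{t/4}|\int_{B_t}|\hat\nu|^2.$$

The inequality $|\operatorname{tr}S|^2\le N\|S\|_{\rm HS}^2$ gives $\int_{B_t}|\hat\nu|^2\ge|B_{t/4}|/(16N)$. Hence, for a sufficiently large constant $C_1$,

$$\int_{B_t}|\hat\sigma|^2\ge\frac12\int_{B_t}|\hat\nu|^2-\|\phi\|_2^2\ge\frac cN|B_t|,\qquad t\ge t_0:=C_1N^{1/d}.$$

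It follows that $\int_{B_t}|\hat\sigma|^2\ge cN^{-1}|B_t\setminus B_{t_0}|$ for every $t\ge0$. For $u>0$, the set $G_u=\{\xi:\Phi(h|\xi|)^2>u\}$ is, up to a null set, a bounded ball about the origin. Therefore

$$\|\psi_h*\sigma\|_2^2\ge\int_0^\infty\!\!\int_{G_u}|\hat\sigma(\xi)|^2d\xi\,du\ge\frac cN\int_{|\xi|>t_0}\Phi(h|\xi|)^2d\xi\ge c\,\tau(ht_0).$$

This proves (3.3). ∎

Nonnegative weights face a further obstruction, because they cannot compensate for holes. We detect holes with a band-limited function that is nonpositive outside a ball. This device is familiar from covering bounds for spherical designs [22].

**Theorem 3.3** (lower bound for nonnegative weights). *Suppose that $\psi$ is regular, the centers are independent and uniform on $\Omega$, and the weights are stable and nonnegative. For all sufficiently large $N$ and all $h>0$,*

$$\mathcal E(Q_h)\ge c\min\Big\{1,\ h^{2m}+N^{-m/d}\,\Phi\big(Ch(N/\ln N)^{1/d}\big)^2\Big\}.$$

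*Proof.* Again we may assume that $h\le1$. For $R$ large enough, $(R^2-|x|^2)\eta(x)^2$ has positive integral. Let $\gamma$ be its multiple with integral $1$. Then $\gamma\le0$ outside $B_R$, and $\hat\gamma$ is supported in $B_1$.

Put $\gamma_s=s^{-d}\gamma(\cdot/s)$. The monotonicity of $\Phi$ gives $\Phi(h/s)|\hat\gamma(s\xi)|\le\|\gamma\|_1|\hat\psi(h\xi)|$. Thus, by (3.2),

$$\Phi(h/s)^2\,\mathbb E\|\gamma_s*\sigma\|_2^2\le C\,\mathcal E(Q_h).\tag{3.4}$$

Choose a ball $B'$ and $c_0>0$ with $\phi\ge2c_0$ on $B'$. For small $s$, we have $\gamma_s*\phi\ge c_0$ on $B'$. If $x\in B'$ and $x+B_{Rs}$ contains no center, then $\gamma_s*\nu(x)\le0$ because $\nu\ge0$. In that case $|\gamma_s*\sigma(x)|\ge c_0$.

For small $s$, this event has probability at least $(1-|B_{Rs}|/|\Omega|)^N\ge e^{-C_2Ns^d}$. Integration over $B'$ gives $\mathbb E\|\gamma_s*\sigma\|_2^2\ge ce^{-C_2Ns^d}$. Take $s^d=m\ln N/(C_2dN)$, and combine (3.4) with the first assertion of Lemma 3.1. ∎

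### 3.2. Regularization.

We now reduce the variance to the level allowed by Theorem 3.2. The scale $h$ then balances the bias against the Fourier tail of the kernel.

**Method 1: Random centers.** Let $t_j=X_j$ be independent and uniform on $\Omega$. With $u_j$ from Proposition 2.5, set

$$\omega_j:=\chi(X_j)u_j.\tag{3.5}$$

These weights do not depend on $f$, $\psi$, $h$, or $m$. There is a constant $A_0=A_0(d)\ge1$ such that

$$\mathbb E\Big(\sum_j|\omega_j|\Big)^2\le N\,\mathbb E\sum_j\omega_j^2\le A_0.\tag{3.6}$$

**Theorem 3.4** (bound of the mean squared error). *Let $\psi$ be as in subsection 2.1, not necessarily regular, and use the weights (3.5). For $N\ge2K$, $h>0$, and $f\in W_2^m(\mathbb R^d)$,*

$$\mathbb E\|Q_hf-f\|_{2,V}^2\le C\|f\|_{W_2^m}^2\big(h^{2m}+\tau(chN^{1/d})\big).\tag{3.7}$$

*In particular, a suitable choice of $h$ gives*

$$\mathcal E(Q_h)\le C\varepsilon_\psi(N)=o\big(N^{-2m/(2m+d)}\big).\tag{3.8}$$

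*Proof.* Put $\sigma=\sum_ju_jF(X_j)\delta_{X_j}-F\,dx$, so that $Q_hf-\psi_h*F=\psi_h*\sigma$. Applying (2.7) to $g=Fe_{-\xi}$ gives

$$\mathbb E|\hat\sigma(\xi)|^2\le\frac CN\sum_{|z|_\infty>n}|\hat F(\xi+z)|^2,\qquad\xi\in\mathbb R^d.$$

The function $F$ is supported inside the unit cube. Parseval's identity, applied to $Fe_{-\xi}$ and to $(D^\alpha F)e_{-\xi}$ with $|\alpha|=m$, shows that

$$\sum_{z\in\mathbb Z^d}(1+|\xi+z|^{2m})|\hat F(\xi+z)|^2\le C\|f\|_{W_2^m}^2.$$

Therefore $\mathbb E|\hat\sigma(\xi)|^2\le CN^{-1}\|f\|_{W_2^m}^2$ for all $\xi$. If $|\xi|\le n/2$, then $|\xi+z|\ge n/2$ whenever $|z|_\infty>n$, and the bound gains a factor $n^{-2m}$. By Plancherel's theorem and $n^d\asymp N$,

$$\begin{aligned}\mathbb E\|\psi_h*\sigma\|_2^2&\le\frac CN\|f\|_{W_2^m}^2\Big(n^{d-2m}\|\psi\|_1^2+\int_{|\xi|>n/2}|\hat\psi(h\xi)|^2d\xi\Big)\\&\le C\|f\|_{W_2^m}^2\big(N^{-2m/d}+\tau(chN^{1/d})\big).\end{aligned}$$

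Now (2.1), and (2.3) with $\delta=N^{-1/d}$, prove (3.7).

The inequality in (3.8) follows from (2.2). Finally, take $R=\lambda N^{2m/(d(2m+d))}$ in the definition of $\varepsilon_\psi$. Since $\tau(R)=o(R^{-d})$, we get

$$\limsup_{N\to\infty}N^{2m/(2m+d)}\varepsilon_\psi(N)\le\lambda^{2m}$$

for every $\lambda>0$. ∎

*Remark* 3.5. Inequality (3.7) is (1.3). It does not require $m>d/2$, since values at random centers are defined almost surely. The weights also retain the order of noise sensitivity of equal weights. Suppose that the data carry independent centered errors of variance $s^2$, independent of the centers. By (3.6), the mean squared error increases by at most $s^2\|\psi_h\|_2^2\,\mathbb E\sum_j\omega_j^2\le Cs^2/(Nh^d)$.

**Method 2: Deterministic centers.** Suppose that

$$\sup_{x\in\operatorname{supp}\chi}\ \min_j|x-t_j|_\infty\le\delta\le\frac1{30d}.\tag{3.9}$$

For band-limited kernels, the next result is an instance of the positive quadrature approach of [10, 14, 19]. Its additional content is the kernel-dependent estimate (3.11), which matches Theorem 3.2 when $\delta\asymp N^{-1/d}$ and $l=m$.

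**Theorem 3.6.** *Under (3.9), there are weights $\omega_j\ge0$ with $\sum_j\omega_j\le1$, independent of $f$, $\psi$, and $h$, with the following properties. Let $1\le p\le\infty$, let $l$ be a positive integer with $l>d/p$ or $l\ge d$, and let $m=\min\{k,l\}$. For $f\in W_p^l(\mathbb R^d)$ and $h>0$,*

$$\|Q_hf-f\|_{p,V}\le C\|f\|_{W_p^l}\Big(h^m+\delta^l+h^{-d}\int_{|\xi|>ch/\delta}|\hat\psi(\xi)|\,d\xi\Big).\tag{3.10}$$

*If $p=2$ and $\psi$ is regular, then*

$$\|Q_hf-f\|_{2,V}^2\le C\|f\|_{W_2^l}^2\big(h^{2m}+\tau(ch/\delta)\big).\tag{3.11}$$

*The constants do not depend on $\delta$.*

*Proof.* Add to the centers finitely many points of $[0,1]^d\setminus\operatorname{supp}\chi$ that form a $\delta$-net of this set in the maximum norm. Apply Lemma 2.6 to the resulting points $y_j$ and their nearest-point cells. For the original centers, put $\omega_j=\chi(t_j)v_j$. These weights are nonnegative, and their sum is at most $\sum_jv_j=1$.

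Let $\mu=\sum_{z\in\mathbb Z^d}\sum_jv_j\delta_{y_j+z}$ and $\sigma=F\mu-F\,dx$. Since $F$ vanishes at the added points and outside the open unit cube, $Q_hf-\psi_h*F=\psi_h*\sigma$.

Write $g^\#(x)=\sup_{|y-x|_\infty\le\delta}|g(y)|$ and $\eta_{1/n}=n^d\eta(n\,\cdot)$. The bound $v_j\le2|\Omega_j|$ gives

$$|\eta_{1/n}*(g\mu-g\,dx)|\le3\,\eta_{1/n}^\#*g^\#.$$

We have $\|\eta_{1/n}^\#\|_1\le C$ because $n\delta\le1$. Young's inequality and the Sobolev embedding [1], applied on cubes of side $2\delta$, therefore yield

$$\|\eta_{1/n}*(g\mu-g\,dx)\|_p\le C\|g^\#\|_p\le C\big(\|g\|_p+\delta^l|g|_{l,p}\big).\tag{3.12}$$

Let $F_1=\eta_{1/n}*F$. For each $x$, the Schwartz function $\eta_{1/n}(x-\cdot)F_1$ has spectrum in $B_n$, so its periodization belongs to $\mathcal T_n$. Hence $\eta_{1/n}*(F_1\mu-F_1dx)=0$. Apply (3.12) to $g=F-F_1$, and apply Lemma 2.1 to $\eta$ with order $l$. Since $n\asymp1/\delta$, we obtain

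$$\|\psi_h*\eta_{1/n}*\sigma\|_p\le C\delta^l\|f\|_{W_p^l}.\tag{3.13}$$

The remainder $H=\psi_h*\sigma-\psi_h*\eta_{1/n}*\sigma$ satisfies

$$|\hat H(\xi)|\le|\hat\psi(h\xi)|\,|\hat\sigma(\xi)|\,\mathbb 1\{|\xi|>n/4\}.$$

We have $|\hat\sigma|\le2\|F\|_\infty\le C\|f\|_{W_p^l}$ and $\|H\|_{p,V}\le\|\hat H\|_1$. Together with (2.1) and (3.13), this proves (3.10).

Now let $p=2$ and let $\psi$ be regular. The first inequality in (3.12), with $g=Fe_{-\zeta}$, gives

$$\int_{|\xi-\zeta|\le n/4}|\hat\sigma(\xi)|^2d\xi\le C\|F^\#\|_2^2\le C\|f\|_{W_2^l}^2,\qquad\zeta\in\mathbb R^d.$$

If $|\xi|>n/4$, then $\xi+B_{n/8}$ contains a ball of radius $n/16$ on which $|\zeta|\le|\xi|$. Thus

$$\Phi(h|\xi|)^2\le Cn^{-d}\int_{|\zeta-\xi|\le n/8}\Phi(h|\zeta|)^2d\zeta.$$

By Fubini's theorem,

$$\|H\|_2^2\le C\|f\|_{W_2^l}^2\,n^{-d}\int_{|\zeta|>n/8}\Phi(h|\zeta|)^2d\zeta\le C\|f\|_{W_2^l}^2\,\tau(hn/8).$$

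Combining this with (2.1), (3.13), and (2.3) proves (3.11). ∎

The preceding bounds determine the best order of (1.1).

**Theorem 3.7** (exact order). *Let $\psi$ be regular, let $1\le m\le k$, and fix $A\ge A_0$ in (3.1). As $N\to\infty$,*

$$\inf\mathcal E(Q_h)\asymp\varepsilon_\psi(N),$$

*where the infimum is over all scales, all sets of $N$ deterministic or random centers, and all stable weights. The order is unchanged if the centers are required to be independent and uniform on $\Omega$. If $m>d/2$ and $\Omega=(0,1)^d$, it is also attained by the first $N$ Halton points with nonnegative weights.*

*Moreover, $\varepsilon_\psi(N)\asymp N^{-2m/d}$ if and only if $\hat\psi$ has compact support.*

*Proof.* The lower bound follows from Theorem 3.2, (2.2), and $\varepsilon_\psi(N)\to0$. The upper bound for independent centers is (3.8), and (3.6) gives stability. Halton points satisfy (3.9) with $\delta=CN^{-1/d}$ for large $N$ [18, Chapter 6], so (3.11) applies with $l=m$.

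By (2.2) and (2.3), we always have $\varepsilon_\psi(N)\ge cN^{-2m/d}$. If $\hat\psi$ has compact support, then $\tau$ vanishes eventually, and the reverse bound follows. Otherwise $\tau(R)>0$ for every $R$, and

$$N^{2m/d}\varepsilon_\psi(N)\ge\min\{R^{2m},\,N^{2m/d}\tau(R)\}.$$

Letting first $N$ and then $R$ tend to infinity shows that $N^{2m/d}\varepsilon_\psi(N)\to\infty$. ∎

## 4. Examples.

We evaluate the bounds for three families of regular kernels. Each family contains kernels of arbitrarily high order.

**Example 1: Band-limited kernels.** Here $\hat\psi$ has compact support, as for $\psi=\eta$. The scale $h=CN^{-1/d}$, with $C$ large, gives the mean squared error order $N^{-2m/d}$. No method based on $N$ function values has a better order on $W_2^m$; see [7] and the references there.

**Example 2: Kernels of Gaussian type.** We use this term for regular kernels with $ce^{-C|\xi|^2}\le|\hat\psi(\xi)|\le Ce^{-c|\xi|^2}$. Examples of order $2s$ are given by

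$$\hat\psi(\xi)=e^{-u}\sum_{j=0}^{s-1}\frac{u^j}{j!},\qquad u=2\pi^2|\xi|^2.$$

The case $s=1$ is the standard Gaussian. Since $-\ln\tau(R)\asymp R^2$ for large $R$, we obtain

$$\varepsilon_\psi(N)\asymp N^{-2m/d}\ln^mN,\qquad h\asymp N^{-1/d}\sqrt{\ln N}.$$

For instance, the first experiment in [4] uses the standard Gaussian with $d=7$ and $m=2$. There the proved root mean squared error on random centers improves from $N^{-2/11}$ to $N^{-2/7}\ln N$.

**Example 3: Kernels of finite smoothness.** Suppose that $\psi$ is regular and $|\hat\psi(\xi)|\asymp(1+|\xi|)^{-\beta}$ with $\beta>d$. The Matérn kernel $G$, given by $\hat G(\xi)=(1+4\pi^2|\xi|^2)^{-\beta/2}$, has order $2$, and $\hat\psi=1-(1-\hat G)^s$ defines a kernel of order $2s$. Here $\tau(R)\asymp R^{-2\beta}$ for $R\ge1$, so

$$\varepsilon_\psi(N)\asymp N^{-\frac{2m\beta}{d(m+\beta)}},\qquad h\asymp N^{-\frac{\beta}{d(m+\beta)}}.$$

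We close with two consequences for the first two families.

**Corollary 4.1** (the cost of positivity). *Let $\psi$ be as in Example 1 or 2, let $d/2<m\le k$, and fix $A\ge1$. For independent uniform centers, the infimum of $\mathcal E(Q_h)$ over all scales and all stable nonnegative weights has exact order $\varepsilon_\psi(N/\ln N)$.*

*Proof.* For the lower bound, let $R=Ch(N/\ln N)^{1/d}$ be the argument of $\Phi$ in Theorem 3.3, and let $c_1>0$ be small.

In Example 1, $R\le c_1$ implies $\mathcal E(Q_h)\ge cN^{-m/d}$, while $R>c_1$ implies $h^{2m}\ge c(\ln N/N)^{2m/d}$. In Example 2, $R\le c_1\sqrt{\ln N}$ implies $\mathcal E(Q_h)\ge cN^{-3m/(2d)}$, while $R>c_1\sqrt{\ln N}$ implies $h^{2m}\ge c(\ln N/N)^{2m/d}\ln^mN$. In every case, $\mathcal E(Q_h)\ge c\,\varepsilon_\psi(N/\ln N)$ for large $N$.

For the upper bound, put $\delta^d=(1+2m/d)\ln N/N$. For large $N$, the grid cubes of side $\delta$ that meet $\operatorname{supp}\chi$ lie in $\Omega$, and there are at most $N$ of them. The probability that one of them contains no center is at most $Ne^{-N\delta^d}=N^{-2m/d}$. On that event, take all weights to be zero. This contributes at most $N^{-2m/d}$ to $\mathcal E(Q_h)$.

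Otherwise (3.9) holds. Use the weights of Theorem 3.6, taking the solution of least Euclidean norm in Lemma 2.6 as a measurable choice. Optimizing (3.11) with $l=m$ completes the proof. ∎

For points $t_j\in[0,1]^d$, let $\Delta(x)=N^{-1}\#\{j:t_j\in[0,x]\}-\prod_ix_i$ be the local discrepancy function. Its $L^q$-norm is at most the $L^q$-discrepancy used in [4].

**Corollary 4.2** (low-discrepancy centers). *Let $\Omega=(0,1)^d$, and suppose that $\|\Delta\|_{L^q([0,1]^d)}\le B\ln^dN/N$ for some $1\le q\le\infty$ and a fixed $B$. Let $p,l,m$ be as in Theorem 3.6, and let $\psi$ be as in Example 1 or 2. For large $N$, there are nonnegative weights and a scale $h$ such that*

$$\|Q_hf-f\|_{p,V}\le C\|f\|_{W_p^l}\Big(\frac{\ln^dN}N\Big)^{\frac m{d+d/q}}(\ln N)^{\vartheta},\qquad f\in W_p^l(\mathbb R^d),$$

*where $\vartheta=0$ in Example 1 and $\vartheta=m/2$ in Example 2.*

*Proof.* Let $\delta_0=\max_{x\in[0,1]^d}\min_j|x-t_j|_\infty$. Some cube $x_0+(0,\delta_0)^d\subset[0,1]^d$ contains no center. For $x\in x_0+(0,\delta_0/2)^d$, the mixed forward difference of $\Delta$ with step $\delta_0/2$ in every variable equals $-(\delta_0/2)^d$. Taking $L^q$-norms gives

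$$(\delta_0/2)^{d+d/q}\le2^d\|\Delta\|_{L^q([0,1]^d)}.$$

Thus (3.9) holds with $\delta=C(\ln^dN/N)^{1/(d+d/q)}$. In (3.10), take $h=C'\delta$ in Example 1 and $h=C'\delta\sqrt{\ln N}$ in Example 2. For $C'$ large, the last term of (3.10) is zero in the first case and $O(\delta^m)$ in the second. ∎

The corresponding exponent in [4, Theorem 3.9] is $m/(m+d+d/q)$. For these kernels and for errors in $L^r(V)$ with $r\le p$, reweighting therefore removes $m$ from the denominator. It also removes the requirement that $p$ and $q$ be conjugate.
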